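\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Loss}{\mathcal{L}}

\title{Sample Order Can Replace Momentum:\\
The Optimal Exponent of SGD Under Power-Law Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

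\begin{document}
\maketitle

\begin{abstract}
On least squares with a power-law spectral edge of exponent $\beta$, stochastic gradient descent (SGD) has test loss of order $n^{-\beta}$ after $n$ epochs, while momentum methods reach $n^{-2\beta}$. Recent work found that the standard shuffling methods change only the leading constant, and asked whether shuffle-once is the best sample order. We determine the best exponent over all orders that do not look at the labels or the iterate. We work with square, rotationally invariant data, which includes Gaussian data and allows every $\beta$. We make two contributions: (1) We construct a deterministic, periodic sequence of permutations with which plain SGD, at a constant stable step size, has test loss $n^{-2\beta+o(1)}$. It solves systems of condition number $\kappa$ in $\kappa^{1/2+o(1)}$ epochs per digit. (2) We prove that no choice of order and stable step sizes beats $n^{-2\beta}$, and that for $\beta<1$ shuffle-once is polynomially slower at every constant step size. The construction makes products of row reflections approximate a representation of a finite perfect group, and then uses the relations of the group to remove the error.
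\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Gradient descent on a quadratic with condition number $\kappa$ needs about $\kappa$ iterations, and momentum reduces this to $\sqrt\kappa$. When the spectrum of the Hessian $H$ extends down to zero, the same gap appears in the exponent of a power law. If the fraction of eigenvalues below $\lambda$ satisfies
\begin{equation}\label{eq:power}
F(\lambda)\asymp\lambda^\beta\qquad(\lambda\downarrow0),
\end{equation}
then gradient descent has error of order $n^{-\beta}$ and accelerated methods have error of order $n^{-2\beta}$ \citep{vy}.

\citet{dabr} brought this picture to single-example SGD. They found that IID sampling retains the exponent $\beta$. For isotropic Gaussian data, where $\beta=1/2$, they computed the test loss of IID sampling, shuffle-once and FlipFlop at each fixed step size. All three decay as $n^{-1/2}$, and shuffle-once has the smallest constant. They concluded that the spectrum fixes the exponent while the order affects the constant, and they asked whether any order improves on shuffle-once.

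\begin{center}
\fbox{\parbox{0.93\linewidth}{We show that (1) a sample order fixed in advance can double the exponent of SGD, from $\beta$ to $2\beta$, and (2) no order fixed in advance can do more.}}
\end{center}

\paragraph{Acceleration from the order.}
Our algorithm is ordinary SGD. It stores one weight vector, processes one example per step, and visits every example once per epoch. Its step size is constant, slightly below the stability limit, so no step increases the distance to the solution. Only the permutations are new. We cut the dataset into a bounded number of chunks, and each epoch visits the chunks in a prescribed order, reading each forward or backward. The prescription depends on the limiting spectrum and the target accuracy. It does not depend on the particular examples, the labels or the iterates.

\paragraph{Summary of results.}
The table lists the test loss after $n$ epochs as $d\to\infty$. In every row the step size may be tuned to $n$.
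\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
\textbf{Order} & \textbf{Exponent $\beta$} & \textbf{Isotropic Gaussian} & \\
\midrule
IID sampling & $\Omega(n^{-\beta})$ & $\Omega(n^{-1/2})$ & Proposition~\ref{prop:standard}\\
Shuffle-once ($\beta<1$) & $\Omega(n^{-2\beta/(2-\beta)})$ & $\Omega(n^{-2/3})$ & Proposition~\ref{prop:standard}\\
Our order & $n^{-2\beta+o(1)}$ & $n^{-1+o(1)}$ & Theorem~\ref{thm:main}\\
Every order & $\Omega(n^{-2\beta})$ & $\Omega(n^{-1})$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
The constants in our construction are very large. The result identifies what ordering can achieve, and we do not propose the order for practical use.

Section~\ref{sec:setup} gives the setting. Section~\ref{sec:upper} presents the accelerated order and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:discussion} discusses limitations and open problems. Complete proofs are in the appendices.

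\subsection{Related Work}

\paragraph{Shuffled SGD.}
Much of the theory of shuffling studies how permutations cancel gradient noise \citep{ss,mkr}. Designed orders cancel more of it. Examples are FlipFlop \citep{rlp}, gradient balancing \citep{grab}, and block reshuffling with reversal \citep{npk}. We work in the interpolating regime, where there is no noise at the optimum and the obstacle is conditioning. Worst-case last-iterate rates for random sampling in this regime are studied by \citet{dd}. The work closest to ours is \citet{dabr}, whose update rule and test loss we adopt.

\paragraph{Acceleration without momentum.}
Full gradient descent can be accelerated by step size schedules that include long, unstable steps \citep{young53,ap}. Over-relaxation gives a square-root speedup with stable steps, but its theory requires a consistently ordered matrix \citep{young54}. The known bounds for randomly reordered general matrices are linear in $\kappa$ \citep{oz}. A system split into \emph{two} blocks, each solved exactly, is always consistently ordered. This fact underlies accelerated alternating projections \citep{fg} and quantum walks \citep{szegedy}, and we use it in the last step of our proof. Our contribution is to produce the required block operations from single-example steps in a data-independent order.

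\paragraph{Control and stability of representations.}
We borrow three ideas from other fields: generating motions by commutators \citep{js}, reducing errors recursively as in the Solovay--Kitaev algorithm and composite pulses \citep{dn,bhc}, and correcting an approximate representation by averaging its defect \citep{gkr,kazhdan}. Averaging requires division, which is not available to a product of SGD steps. Proposition~\ref{prop:correct} shows how to do without it.

\section{Background and Problem Setup}\label{sec:setup}

Let $X\in\R^{m\times d}$ have rows $x_i^\top$ and let $y=Xw^*$. We take $m=d$, the critical case, and scale the rows to have norm close to one. Write $H=X^\top X$ and $K=XX^\top$, and let $F_d(\lambda)$ be the fraction of eigenvalues of $H$ that are at most $\lambda$.

\subsection{The Spectral Condition}

\begin{assumption}\label{ass}
The matrix $X$ is invertible, and $OX$ has the same law as $X$ for every orthogonal $O$. As $d\to\infty$, we have $\|H\|\le\Lambda$ with probability tending to one, for a constant $\Lambda$. Also $F_d$ converges weakly, in probability, to the distribution function $F$ of a law $\mu$ with mean $1$, variance $\sigma^2>0$ and $F(0)=0$.
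\end{assumption}

This assumption is in force throughout. It holds for independent rows $x_i\sim\mathcal N(0,\Sigma/d)$ whenever $\Sigma$ is invertible and bounded, with a limiting spectrum of mean one and no atom at zero. For $\Sigma=I$, the law $\mu$ is Marchenko--Pastur and $\beta=1/2$. The assumption also holds for $X=O\diag(\sqrt{\lambda_j})$ with $O$ Haar distributed, which realizes every $\beta>0$.

\subsection{SGD and Shuffling Methods}

We use the normalized (Kaczmarz) step. On the error $w-w^*$, a step with example $i$ and step size $\eta$ acts by
\[
I-\eta\,x_ix_i^\top/\|x_i\|^2 .
\]
This is a contraction for $\eta\in[0,2]$ and a reflection for $\eta=2$. Let $\Phi_n$ be the product of the first $nm$ steps. The \emph{test loss} after $n$ epochs is
\[
\Loss_n=\tfrac1d\|\Phi_n\|_F^2 .
\]
It is the mean squared error when the initial error is a uniformly random unit vector, independent of $X$ and of the order.

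\begin{definition}[Chunked shuffle]
Partition $\{1,\dots,m\}$ into $J$ intervals, called chunks. In a \emph{chunked shuffle}, every epoch visits each chunk once, in some order, and reads each chunk either forward or backward.
\end{definition}

Shuffle-once and FlipFlop are chunked shuffles with $J=1$. An initial random permutation makes no difference under Assumption~\ref{ass}.

\subsection{The Technical Challenge}

Let $R_1$ and $R_2$ negate the spans of the two halves of the data. Then $R_2R_1$ rotates a direction of curvature $\lambda$ through an angle of order $\sqrt\lambda$. The oscillation of a momentum method is therefore available without a momentum vector, provided we can apply $R_1$ and $R_2$ to accuracy $\sqrt\lambda$.

Reflecting in the rows of one half, one after another, does not apply $R_1$. The rows are not orthogonal, and the error has constant size. Moreover, it is not enough to reduce the error to $\zeta$ in $1/\zeta$ epochs, since that would use up the whole speedup. We need error $\zeta$ in $\zeta^{-o(1)}$ epochs, without seeing the data and without ever adding two vectors.

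\subsection{Notation}

For a set $a$ of indices, $X_a$ contains the rows in $a$, and $P_a$ is the orthogonal projector onto their span. We put $H_a=X_a^\top X_a$ and $K_{ab}=X_aX_b^\top$. Matrix norms are operator norms unless marked, and $[A,B]=AB-BA$. ``With high probability'' (whp) means with probability tending to one as $d\to\infty$. Constants $c,C>0$ may depend on $\mu$ and $\Lambda$.

A \emph{sweep} is a forward or backward pass through an interval of indices. A \emph{word} is a deterministic finite sequence of sweeps. We identify it with the orthogonal matrix that it applies at $\eta=2$. Reading a word backward gives its inverse. A word is \emph{even} if it uses every row an even number of times.

\section{Main Result I: An Accelerated Shuffling Method}\label{sec:upper}

\subsection{Main Theorem}

\begin{theorem}[Acceleration by ordering]\label{thm:main}
For every $\varepsilon>0$ there are $J,c,C$, depending only on $\mu,\Lambda,\varepsilon$, with the following property. For each $\lambda\in(0,1)$ there are a deterministic periodic chunked shuffle, with at most $J$ chunks and a period of at most $C\lambda^{-\varepsilon}$ epochs, and a deterministic constant step size $\eta\in(1,2)$, such that whp, simultaneously for all $\lambda$ and $n$,
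\begin{equation}\label{eq:main}
\Loss_n\le F_d(\lambda)+2\exp\bigl(-c\,\lambda^{1/2+\varepsilon}n\bigr).
\end{equation}
If $\lambda<\lambda_{\min}(H)$, then also $\|\Phi_n\|^2\le2\exp(-c\lambda^{1/2+\varepsilon}n)$.
\end{theorem}

Taking $\lambda=n^{-2+5\varepsilon}$ makes the exponential term at most $2\exp(-cn^{\varepsilon/2})$. After renaming $\varepsilon$ we obtain the accelerated power law.

\begin{corollary}[Power-law spectra]\label{cor:power}
Suppose \eqref{eq:power} holds. For every $\varepsilon>0$ and all large $n$, some deterministic chunked shuffle and constant step size give $\limsup_{d\to\infty}\E\Loss_n\le n^{-2\beta+\varepsilon}$.
\end{corollary}

\subsection{The Gaussian Case}

For isotropic Gaussian data the loss is $n^{-1+o(1)}$. Theorem~\ref{thm:main} also allows $\lambda$ to depend on $d$, so it applies beyond the power-law window. Here $\lambda_{\min}(H)=d^{-2+o(1)}$ whp \citep{edelman}. For any $\varepsilon>0$, a data-independent order therefore solves a $d\times d$ Gaussian system to relative error $\zeta\le1/2$ in $O(d^{1+\varepsilon}\log(1/\zeta))$ epochs. IID sampling needs $d^{2-o(1)}$ epochs to halve the error in the slowest direction.

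\subsection{Self-Correcting Words: The Technical Engine}

View $\SU$ as the unit quaternions, acting on $\R^4$ by left multiplication. A representation $\pi:\SU\to\mathrm O(d)$ is of \emph{quaternion type} if it is an orthogonal direct sum of copies of this action and of the trivial action. Then $\pi(-1)$ is a reflection in a subspace. Our first ingredient says that words of bounded length can imitate such a representation to any fixed accuracy.

\begin{proposition}[Coarse control]\label{prop:control}
Let $A$ be the first or the second half of the indices. There is a set $S\supset A$ with $|S|\le3m/4$ for which the following holds. For every $\rho>0$ and every finite $\Omega\subset\SU$, there are even words $\hat h$, $h\in\Omega$, using only rows in $S$ and a number of sweeps that does not grow with $d$, such that whp some representation $\pi$ of quaternion type satisfies
\[
\max_{h\in\Omega}\|\hat h-\pi(h)\|\le\rho,\qquad\|(I+\pi(-1))P_A\|\le\rho .
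\]
\end{proposition}

We have no useful bound on the length of these words in terms of $\rho$. The second ingredient makes one unnecessary. It is deterministic and independent of the dimension.

\begin{proposition}[Self-correction]\label{prop:correct}
There are a finite set $\Omega\subset\SU$, an absolute constant $C_0>1$, and formal products $W_0,W_1,\dots$ of symbols $\hat h^{\pm1}$, $h\in\Omega$, where $W_j$ has at most $C_0^{\,j}$ factors, with the following property. Let $\pi$ be of quaternion type, and substitute orthogonal matrices with $\|\hat h-\pi(h)\|\le\rho\le1/(2C_0)$. Then there is an orthogonal $R$ such that
\[
R^2=I,\qquad\|R-\pi(-1)\|\le C_0\rho,\qquad\|W_j-R\|\le(C_0\rho)^{j+1}\quad(j\ge0).
\]
\end{proposition}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
Each round of self-correction multiplies the length by $C_0$ and the error by $C_0\rho$. For a small enough constant $\rho$, accuracy $\zeta$ thus costs $O(\zeta^{-\varepsilon})$ sweeps. The limit $R$ is an exact reflection. We know its subspace only approximately, but this is harmless: it changes the conditioning by a constant factor. We build one such reflection for each half of the data, alternate them, and rewrite the resulting word as a sequence of permutations. Lowering the step size slightly below $2$ then damps the oscillation. Appendix~\ref{app:main} gives the details.
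\end{proof}

\section{Main Result II: Optimality of the Exponent}\label{sec:lower}

\begin{theorem}[Lower bound for every order]\label{thm:lower}
There is $c>0$ such that whp, for every $n\ge1$, every sequence of $nm$ indices and every sequence of step sizes in $[0,2]$,
\[
\Loss_n\ge\tfrac14F_d(c/n^2).
\]
\end{theorem}

The indices need not form permutations, and they may be chosen with full knowledge of $X$. Together with Corollary~\ref{cor:power}, this shows that the optimal exponent is exactly $2\beta$. Inspecting the features does not improve it.

\subsection{Comparison of Methods}

The speedup needs both a step size close to $2$ and a suitable order.

\begin{proposition}\label{prop:standard}
Suppose \eqref{eq:power} holds and the step size $\eta\in(0,2)$ is constant. The following bounds on $\liminf_{d\to\infty}\E\Loss_n$ hold with $c>0$ independent of $n\ge1$ and $\eta$.
\begin{enumerate}
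\item[(a)] For any sequence of permutations it is at least $c\,((2-\eta)/n)^\beta$.
\item[(b)] For IID sampling it is at least $c\,n^{-\beta}$.
\item[(c)] For shuffle-once and $\beta<1$ it is at least $c\,n^{-2\beta/(2-\beta)}$.
\end{enumerate}
\end{proposition}

For $\beta<1$ we have $2\beta/(2-\beta)<2\beta$. So shuffle-once is not optimal, even among orders fixed before the data are drawn. On isotropic Gaussian data it loses a factor of at least $n^{1/3-o(1)}$ at its best constant step size.

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Contributions}

The exponent of SGD depends on the order as well as the spectrum. Among orders that ignore the labels and the iterate, its best value is $2\beta$, the exponent of momentum methods. It is approached by periodic sequences of permutations at a constant stable step size.

\subsection{Limitations}

The number of chunks and the constants in Theorem~\ref{thm:main} are very large, and we have not estimated them. The order is tuned to the limiting spectrum. We assume exact labels, exact arithmetic and rotational invariance, and we study only the test loss. Orders that react to the residuals lie outside Theorem~\ref{thm:lower}, because their dynamics are not linear in the initial error.

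\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Short orders.} How few chunks suffice to beat the exponent of shuffle-once? Can the factor $\lambda^{\varepsilon}$ in \eqref{eq:main} be removed?
\item \textbf{Other data.} Proposition~\ref{prop:correct} makes no assumption on the data. For which fixed datasets does Proposition~\ref{prop:control} hold after one random shuffle?
\item \textbf{Noise.} Can an order provide this acceleration while also cancelling label noise?
\end{enumerate}

\appendix

\section{Sweeps and Random Matrix Estimates}\label{app:prelim}

\subsection{Products of low-rank steps}

Consider a pass through an ordered set $a$ of distinct rows. Let $D_a$ and $L_a$ be the diagonal and strictly lower triangular parts of $K_{aa}$, and put $M_a=D_a/\eta+L_a$. The pass maps $w$ to $w-X_a^\top\alpha$, where $M_a\alpha=X_aw$ by forward substitution. Since $M_a+M_a^\top-K_{aa}=(2/\eta-1)D_a$, its matrix $U_a(\eta)$ satisfies
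\begin{equation}\label{eq:sweep}
U_a(\eta)=I-X_a^\top M_a^{-1}X_a,\qquad
\|w\|^2-\|U_a(\eta)w\|^2=(2/\eta-1)\,\alpha^\top D_a\alpha .
\end{equation}
The backward pass is $U_a(\eta)^\top$. We write $U_a=U_a(2)$.

The strictly lower triangular part of a matrix has a \emph{dyadic decomposition}. Halve the index range repeatedly. Each level then contributes a direct sum of off-diagonal submatrices, one for each interval halved at that level.

\begin{lemma}\label{lem:product}
Let $Q_1,\dots,Q_r$ have $d$ columns, and suppose the matrix $Q$ obtained by stacking them has $\|Q\|\le C$. Let $\|N_k\|\le\tau$, with $\tau\log(2r)$ small enough in terms of $C$. Then
\[
\prod_{k}(I+Q_k^\top N_kQ_k)=I+\sum_kQ_k^\top N_kQ_k+O(\tau^2\log(2r)).
\]
\end{lemma}

\begin{proof}
Number the factors in the order in which they act. Let $N=\diag(N_k)$, and let $T$ be the strictly block lower triangular part of $QQ^\top$. By forward substitution the product is $I+Q^\top(I-NT)^{-1}NQ$. The dyadic decomposition gives $\|T\|\le\|Q\|^2\lceil\log_2r\rceil$. Now expand the inverse.
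\end{proof}

\subsection{Consequences of rotational invariance}

We use three standard facts. First, let $B$ be a real $N\times N$ matrix and $W$ an independent Haar $N\times k$ orthonormal frame. With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:compress}
\Bigl\|W^\top BW-\frac{\tr B}{N}I\Bigr\|\le C\|B\|\sqrt{\frac{k+x}{N}} .
\end{equation}
This follows from concentration on the rotation group and a $1/4$-net of the sphere in $\R^k$ \citep[Chapters 4 and 5]{vershynin}. Second, the singular values of a standard Gaussian $N\times k$ matrix, $N\ge k$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \citep{ds}. Third, by asymptotic freeness \citep{cs}, the normalized trace of a fixed product of copies of $K$ and of projectors onto disjoint coordinate sets with limiting densities converges in probability to a constant determined by $\mu$ and those densities.

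\begin{lemma}\label{lem:rmt}
There is $\delta_0>0$ such that each of the following holds whp.
\begin{enumerate}
\item[(a)] Every set $a$ with $|a|\le\delta_0m$ has $\|K_{aa}-I\|\le1/2$.
\item[(b)] Uniformly over intervals $a$, $\|K_{aa}-I\|+\|L_a\|\le C\sqrt{|a|/m}+o(1)$.
\item[(c)] For a given set $S$ with $|S|\le3m/4$, $K_{SS}\succeq cI$.
\item[(d)] Fix $u,v\in(0,1]$ and a large enough $q$. For given disjoint sets with $|a|\sim um/q$ and $|b|\sim vm/q$, we have $\sqrt q\,\|K_{ab}\|\le C$. If $u>v$, all $|b|$ singular values of $\sqrt q\,K_{ab}$ are at least $c(\sqrt u-\sqrt v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may write $K=OK_0O^\top$ with $K_0$ diagonal and $O$ an independent Haar matrix. Then $K_{ab}=W_a^\top K_0W_b$, where the columns of $W_a$ are the rows of $O$ indexed by $a$.

Part (a) follows from \eqref{eq:compress} and a union bound over the sets of size $\lfloor\delta_0m\rfloor$. A union bound over intervals gives $\|K_{aa}-(\tr K/m)I\|\le C\sqrt{(|a|+\log m)/m}$. The same bound holds for the off-diagonal submatrices of $K_{aa}$. Summing over the dyadic decomposition gives $\|L_a\|\le C\sqrt{|a|/m}+C(\log m)^{3/2}/\sqrt m$, which proves (b).

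For (c), choose $\lambda_0>0$ so that whp at least $0.9m$ eigenvalues of $K_0$ exceed $\lambda_0$, and let $\Pi$ project onto those coordinates. Write $W_S=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. Then $\lambda_{\min}(K_{SS})\ge\lambda_0\,\sigma_{\min}(\Pi\Gamma)^2/\|\Gamma\|^2\ge c$.

The upper bound in (d) is \eqref{eq:compress} for $a\cup b$. For the lower bound put $E=(I-W_bW_b^\top)K_0W_b$. By \eqref{eq:compress}, $E^\top E=(K^2)_{bb}-K_{bb}^2=\sigma^2I+O(q^{-1/2})$. Given $W_b$, write $W_a=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where the columns of $\Gamma$ are standard Gaussian in the orthogonal complement of $W_b$. Then
\begin{equation}\label{eq:offdiag}
K_{ab}=(\Gamma^\top\Gamma)^{-1/2}\,\Gamma'\,(E^\top E)^{1/2},\qquad\Gamma'=\Gamma^\top E(E^\top E)^{-1/2},
\end{equation}
and $\Gamma'$ is a standard Gaussian $|a|\times|b|$ matrix. The Gaussian singular value bounds finish the proof.
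\end{proof}

By (b), all diagonal entries of $K$ are $1+o(1)$. After decreasing $\delta_0$, every interval with $|a|\le\delta_0m$ satisfies $\|M_a-I/\eta\|\le1/4$ for $\eta\in[1,2]$. For these intervals and step sizes, \eqref{eq:sweep} gives
\begin{gather}
U_a=I-X_a^\top N_aX_a,\qquad\|N_a-2I\|\le C\sqrt{|a|/m}+o(1),\label{eq:short}\\
\|U_a(\eta)-U_a\|\le C(2-\eta),\qquad\|w\|^2-\|U_a(\eta)w\|^2\ge c(2-\eta)\|X_aw\|^2 .\label{eq:damp}
\end{gather}

\section{Coarse Control: Proof of Proposition~\ref{prop:control}}\label{app:control}

Split $A$ into four intervals $A_1,\dots,A_4$ of length $m/8+O(1)$. In the other half choose disjoint intervals $B_1,\dots,B_4$ of length $\lfloor m/40\rfloor$ and $B_0$ of length $\lfloor m/7\rfloor$. We call these nine intervals \emph{classes}. Let $B=B_0\cup\dots\cup B_4$ and $S=A\cup B$. Then $|S|\le3m/4$ for large $m$, and
\begin{equation}\label{eq:sizes}
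|A_i|<|B_0|<|A_i|+|B_i|\qquad(i=1,\dots,4),
\end{equation}
with gaps proportional to $m$. For $r$ a power of two, repeated halving splits every class into $r$ nearly equal intervals, its \emph{$r$-cells}. All words in this appendix consist of sweeps through cells.

\subsection{The Lie algebra of reachable directions}

We take two limits: first $d\to\infty$, then $q\to\infty$ through powers of two. A \emph{family} is a collection $Y=(Y_{q,d})$ of random matrices. Define the seminorm
\[
\|Y\|_*=\inf\{t:\ \text{for all large }q,\ \ \|Y_{q,d}\|\le t\text{ whp}\}.
\]
It is submultiplicative. We call $Y$ \emph{bounded} if $\|Y\|_*<\infty$. In this appendix, $Y=O(t_q)$ and $Y=o(t_q)$ mean that $\|Y/t_q\|_*$ is finite or zero, respectively. Estimates indexed by cells are uniform over the cells. Closures refer to $\|\cdot\|_*$.

A family is \emph{cellular} if, for some fixed $j\ge1$, it is a function of the matrices $H_a$ of the $q^j$-cells. A \emph{word family} specifies for each $q$ one even word, as a list of cell sweeps that does not depend on $d$.

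Let $\fg_0$ be the set of bounded, cellular, skew-symmetric families $Y$ for which there are $\alpha>0$ and a word family $g$ with
\begin{equation}\label{eq:tangent}
g=I+q^{-\alpha}Y+o(q^{-\alpha}).
\end{equation}
Let $\fg$ be its closure among bounded skew-symmetric families. We often use the identity
\begin{equation}\label{eq:comm}
ghg^{-1}h^{-1}=I+[g-I,\,h-I]\,g^{-1}h^{-1}.
\end{equation}

\begin{lemma}\label{lem:lie}
The set $\fg$ is a real Lie algebra. For $Y\in\fg$ and $\rho>0$, some word family $g$ has $\|g-e^Y\|_*<\rho$.
\end{lemma}

\begin{proof}
In \eqref{eq:tangent}, the orthogonal matrices $g$ and $\exp(q^{-\alpha}Y)$ differ by $o(q^{-\alpha})$. Let $t\in\R$ and $0\le\alpha'<\alpha$. Raising both to the power $k=\lfloor tq^{\alpha-\alpha'}\rfloor$ gives
\[
g^k=\exp(tq^{-\alpha'}Y)+o(q^{-\alpha'}).
\]
Taking $\alpha'>0$ shows that $tY\in\fg_0$, and that any two elements of $\fg_0$ satisfy \eqref{eq:tangent} with a common $\alpha$. The product of their words gives their sum. By \eqref{eq:comm}, the group commutator gives their bracket, with exponent $2\alpha$. Taking $\alpha'=0$ and $t=1$ gives a word family equal to $e^Y+o(1)$. These statements pass to the closure, since $\|e^Y-e^{Y'}\|\le\|Y-Y'\|$ for skew-symmetric matrices.
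\end{proof}

For distinct classes $a,b$ with $q$-cells $a_1,\dots,a_q$ and $b_1,\dots,b_q$, define
\[
\Xi_{ab}=\sqrt q\,\diag(K_{a_1b_1},\dots,K_{a_qb_q}),\qquad
Z_{ab}=X_a^\top\Xi_{ab}X_b-X_b^\top\Xi_{ab}^\top X_a=\sqrt q\sum_k[H_{a_k},H_{b_k}].
\]
Both families are bounded by Lemma~\ref{lem:rmt}(d), and $Z_{ab}$ is cellular.

\begin{lemma}\label{lem:gen}
$Z_{ab}\in\fg_0$.
\end{lemma}

\begin{proof}
Put $\tau=q^{-1/2}$ and let $Q_k$ stack $X_{a_k}$ and $X_{b_k}$, so that $Q_kQ_k^\top=I+O(\tau)$. By \eqref{eq:short},
\[
[U_{a_k}-I,U_{b_k}-I]=4[H_{a_k},H_{b_k}]+Q_k^\top O(\tau^2)Q_k,\qquad
Q_kU_{a_k}^{-1}U_{b_k}^{-1}=(-I+O(\tau))Q_k .
\]
By \eqref{eq:comm}, the group commutator of $U_{a_k}$ and $U_{b_k}$ is $I-4[H_{a_k},H_{b_k}]+Q_k^\top O(\tau^2)Q_k$. It is an even word of the form $I+Q_k^\top O(\tau)Q_k$. By Lemma~\ref{lem:product}, the product over $k$ is $I-4\tau Z_{ab}+O(\tau^2\log q)$.
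\end{proof}

\subsection{Changing coordinates}

The spans of the classes are far from orthogonal. We now show that $\fg$ is preserved by the changes of coordinates that orthogonalize them. Define
\[
\cD_M(Y)=MY+YM^\top,\qquad\fm=\{M\text{ bounded}:\ \cD_M\fg\subset\fg\}.
\]
Since $[\cD_M,\cD_{M'}]=\cD_{[M,M']}$, the set $\fm$ is a closed Lie algebra.

\begin{lemma}\label{lem:anti}
If $b$ is an $r$-cell, with $r$ fixed, then $H_b\in\fm$.
\end{lemma}

\begin{proof}
It suffices to show $\cD_{H_b}Y\in\fg_0$ for $Y\in\fg_0$. This family is bounded, cellular and skew-symmetric. Write the word in \eqref{eq:tangent} as $g=I+\tau\tilde Y$, where $\tau=q^{-\alpha}$ and $\tilde Y=Y+o(1)$. Suppose that $Y$ is a function of the $q^j$-cell matrices, and let $a$ range over the $q^{j+1}$-cells in $b$.

Let $a'$ be the $q^j$-cell containing $a$. Rotating the rows in $a'$ preserves the law of $X$ and leaves $Y$ unchanged. So $X_aYX_a^\top$ is distributed as a Haar compression, of relative dimension $1/q+o(1)$, of the traceless matrix $X_{a'}YX_{a'}^\top$. By \eqref{eq:compress} it is $O(q^{-1/2})$. Hence $X_a\tilde YX_a^\top=o(1)$, and \eqref{eq:short} gives
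\[
X_aU_a^{-1}=(-I+o(1))X_a,\qquad X_a\tilde YU_a^{-1}=X_a\tilde Y+o(1)X_a .
\]
Substituting in \eqref{eq:comm},
\[
U_agU_a^{-1}g^{-1}=I-\tau\Bigl(X_a^\top(2I+o(1))X_a\tilde Y+\tilde YX_a^\top(2I+o(1))X_a+X_a^\top o(1)X_a\Bigr)g^{-1}.
\]
This has the form $I+Q_a^\top O(\tau)Q_a$, where $Q_a$ stacks $X_a$, $X_a\tilde Y^\top$, $X_ag^{-1}$ and $X_a\tilde Yg^{-1}$. The stack of all the $Q_a$ is bounded, and $\tau\log(q^{j+1})\to0$. Also $\|\sum_aX_a^\top E_aX_a\|\le\|H\|\max_a\|E_a\|$ for any matrices $E_a$. By Lemma~\ref{lem:product}, the product over $a$ is therefore $I-2\tau(H_bY+YH_b)+o(\tau)$.
\end{proof}

Let $\mathcal A$ be the closure of the noncommutative polynomials in $H_A,H_B$ with no constant term.

\begin{lemma}\label{lem:congruence}
If $M\in\mathcal A$ and $Y\in\fg$, then $MYM^\top\in\fg$.
\end{lemma}

\begin{proof}
We have $2MYM^\top=\cD_M^2Y-\cD_{M^2}Y$, so it suffices to show that every monomial in $H_A,H_B$ lies in $\fm$. Lemma~\ref{lem:anti} covers degree one. Suppose that a monomial $M$ lies in $\fm$. Fix $r$ and let $a$ range over the $r$-cells in $A$. Then $\fm$ contains
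\[
\sum_a[H_a,[H_a,M]]=\Bigl(\sum_aH_a^2\Bigr)M+M\Bigl(\sum_aH_a^2\Bigr)-2\sum_aX_a^\top(X_aMX_a^\top)X_a .
\]
By Lemma~\ref{lem:rmt}(b), $\|\sum_aH_a^2-H_A\|_*\le Cr^{-1/2}$. The quantity $\tr(H_AM)/|A|$ converges in probability to a constant $t$, by asymptotic freeness. Since $M$ is unchanged when the rows in $A$ are rotated, \eqref{eq:compress} gives $\|X_aMX_a^\top-tI\|_*\le C_Mr^{-1/2}$. Letting $r\to\infty$, we find $H_AM+MH_A-2tH_A\in\fm$. As $H_A$ and $[H_A,M]$ also lie in $\fm$, so does $H_AM$. The same argument applies to $H_BM$.
\end{proof}

In the next display, negative powers are taken on the range of a matrix. Put $\bar H=(I-P_A)H_B(I-P_A)$ and
\[
\Theta=\begin{pmatrix}X_AH_A^{-1/2}\\X_B\bar H^{-1/2}\end{pmatrix},\qquad
M=\Theta^\top X_SH_S^{-1}=\bigl(H_A^{1/2}+\bar H^{-1/2}H_B\bigr)H_S^{-1}.
\]
The rows of $\Theta$ are orthonormal, and those indexed by $A$ span the same space as the rows of $X_A$. The nonzero spectra of $H_A$, $H_S$ and $\bar H$ are those of $K_{AA}$, $K_{SS}$ and a Schur complement of $K_{SS}$. By Lemma~\ref{lem:rmt}(c) they lie in $[c,\Lambda]$ whp. Polynomial approximation on $\{0\}\cup[c,\Lambda]$ shows in turn that $P_A$, $\bar H$ and $M$ belong to $\mathcal A$. Also $MX_S^\top=\Theta^\top$.

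Let $\fh$ be the set of bounded skew-symmetric families $T$ on $\R^S$ with $\Theta^\top T\Theta\in\fg$. It is a closed Lie algebra, because $\Theta\Theta^\top=I$. Regard $\Xi_{ab}$ as the $(a,b)$ block of a matrix on $\R^S$. Applying Lemma~\ref{lem:congruence} to $Z_{ab}$ gives
\begin{equation}\label{eq:xi}
\Xi_{ab}-\Xi_{ab}^\top\in\fh .
\end{equation}

\subsection{Building the representation}

Decompose $\R^S=E_0\oplus\dots\oplus E_4$, where $E_0=\R^{B_0}$ and $E_i=\R^{A_i\cup B_i}$. For $i\ne j$, let $\cI_{ij}$ be the closed linear space of bounded families $T:E_j\to E_i$ with $T-T^\top\in\fh$. Then $\cI_{ij}^\top=\cI_{ji}$. For distinct $i,j,k$ we also have $\cI_{ij}\cI_{jk}\subset\cI_{ik}$, since $[T-T^\top,T'-T'^\top]=TT'-(TT')^\top$.

Fix a small $t\in(0,1)$. By \eqref{eq:xi},
\[
Y_i=\begin{pmatrix}\Xi_{A_iB_0}\\t\,\Xi_{B_iB_0}\end{pmatrix}\in\cI_{i0}\qquad(i=1,\dots,4).
\]
Apply Lemma~\ref{lem:rmt}(d) to each diagonal block, using \eqref{eq:sizes}. It shows that $Y_i^\top Y_i\succeq ct^2I$ and that $\Xi_{A_iB_0}$ has a right inverse of norm at most $C$. So $V_i=Y_i(Y_i^\top Y_i)^{-1/2}$ is an isometry from $E_0$ into $E_i$, and every unit vector of $\R^{A_i}$ is within $Ct$ of its range.

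Let $i,j\ge1$ be distinct. The space $\cI_{ij}$ contains $Y_iY_j^\top$. If $T\in\cI_{ij}$, then $Y_i^\top T\in\cI_{0j}$, and so $Y_iY_i^\top T\in\cI_{ij}$. Likewise $TY_jY_j^\top\in\cI_{ij}$. Hence $Y_i\,p(Y_i^\top Y_i)\,p(Y_j^\top Y_j)\,Y_j^\top\in\cI_{ij}$ for every polynomial $p$. Letting $p$ approximate $x^{-1/2}$ on $[ct^2,C]$ gives $V_iV_j^\top\in\cI_{ij}$.

Therefore $\Theta^\top(\sum_{i,j}\omega_{ij}V_iV_j^\top)\Theta\in\fg$ for every real skew-symmetric $4\times4$ matrix $\omega$. If $h=e^\omega$, the exponential of this element is
\[
\pi(h)=I+\Theta^\top\Bigl(\sum_{i,j=1}^4(h-I)_{ij}V_iV_j^\top\Bigr)\Theta .
\]
Every $h\in\SU\subset\mathrm{SO}(4)$ is of this form, and $\pi$ restricted to $\SU$ is of quaternion type. The matrix $\pi(-1)$ negates the sum of the ranges of the $\Theta^\top V_i$, so $\|(I+\pi(-1))P_A\|\le Ct$. Choose $t$ with $Ct\le\rho$. Apply Lemma~\ref{lem:lie} to each $h\in\Omega$, and fix one sufficiently large $q$. This proves Proposition~\ref{prop:control}. \qed

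\section{Self-Correction: Proof of Proposition~\ref{prop:correct}}\label{app:correct}

All constants in this appendix are absolute. Let $G\subset\SU$ be the binary icosahedral group. It has $120$ elements, contains $-1$, and is perfect, meaning that its abelianization is trivial. It acts irreducibly in the complex irreducible representations of $\SU$ of dimensions $2$ and $3$.

Write $\Ad_hY=\pi(h)Y\pi(h)^{-1}$, and let $\Pi=\int_{\SU}\Ad_h\,dh$. Then $\|\Pi Y\|\le\|Y\|$ and $\Pi\Ad_h=\Pi$.

\paragraph{Step 1: Dividing by $120$ with integer coefficients.}
Choose unit quaternions $h_\pm$ with real parts $x_\pm=\frac38\pm\frac1{2\cdot120^2}$. We claim that
\begin{equation}\label{eq:divide}
\sum_{g\in G}\bigl(\Ad_{gh_+g^{-1}}-\Ad_{gh_-g^{-1}}\bigr)=\frac1{120}(\mathrm{Id}-\Pi).
\end{equation}
Since $\pi$ is of quaternion type, the complexification of $\Ad$ has irreducible components only of dimensions $1$, $2$ and $3$. Let $h$ have real part $x$. By Schur's lemma, $\sum_g\Ad_{ghg^{-1}}$ acts on these components as $120$ times the normalized character of $h$, which is $1$, $x$ and $(4x^2-1)/3$, respectively. Now $x_+-x_-=\frac43(x_+^2-x_-^2)=120^{-2}$, which proves \eqref{eq:divide}. Let $\Omega$ consist of $G$ and the elements $gh_\pm g^{-1}$.

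\paragraph{Step 2: The ideal correction.}
For a map $f:G\to\mathrm O(d)$, define
\begin{gather*}
z(g,h)=f(g)f(h)f(gh)^{-1}=I+D(g,h),\\
\Delta=\max_{g,h}\|D(g,h)\|,\qquad r=\max\bigl\{\rho,\ \max_g\|f(g)-\pi(g)\|\bigr\}.
\end{gather*}
Then $\Delta\le3r$. Associativity gives $z(g,h)z(gh,k)=f(g)z(h,k)f(g)^{-1}z(g,hk)$, and so
\[
D(g,h)+D(gh,k)=\Ad_gD(h,k)+D(g,hk)+O(r\Delta).
\]
Put $b_0(g)=\frac1{120}\sum_kD(g,k)$. Averaging over $k$, as in \citet{kazhdan}, gives
\begin{equation}\label{eq:cocycle}
D(g,h)=b_0(g)+\Ad_gb_0(h)-b_0(gh)+O(r\Delta).
\end{equation}
We would like to multiply $f(g)$ by $I-b_0(g)$. Products of matrices, however, realize only integer combinations of conjugates of the defects $D$.

\paragraph{Step 3: An integer version of the correction.}
Identity \eqref{eq:divide} handles everything outside the range of $\Pi$. On that range we use perfectness. The free abelian group on symbols $e_g$, modulo the elements $e_x+e_y-e_{xy}$, is the abelianization of $G$ and hence is trivial. So there are integers $n_g(x,y)$ with
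\[
e_g=\sum_{x,y}n_g(x,y)(e_x+e_y-e_{xy}).
\]
Put $b_1(g)=\sum_{x,y}n_g(x,y)D(x,y)$. Applying $\Pi$ to \eqref{eq:cocycle} shows that $\Pi b_1(g)=\Pi b_0(g)+O(r\Delta)$. Hence
\[
b(g):=b_1(g)+\frac1{120}(\mathrm{Id}-\Pi)\Bigl(\sum_kD(g,k)-120\,b_1(g)\Bigr)
=\Pi b_1(g)+(\mathrm{Id}-\Pi)b_0(g)
\]
equals $b_0(g)+O(r\Delta)$. By \eqref{eq:divide}, $b(g)=\sum_i\nu_i\Ad_{h_i}D(x_i,y_i)$ for a finite list of integers $\nu_i$ and elements $h_i\in\Omega$, $x_i,y_i\in G$. The list depends only on $g$. Define
\[
u(g)=\prod_i\bigl(\hat h_i\,z(x_i,y_i)\,\hat h_i^{-1}\bigr)^{-\nu_i},\qquad f'(g)=u(g)f(g).
\]
Since $\hat hz\hat h^{-1}=I+\Ad_hD+O(\rho\Delta)$, we have $u(g)=I-b_0(g)+O(r\Delta)$. Note that the error in $\hat h$ enters only after multiplication by $\Delta$. The defect of $f'$ is
\[
z'(g,h)=u(g)\cdot f(g)u(h)f(g)^{-1}\cdot z(g,h)\cdot u(gh)^{-1},
\]
which equals $I+O(r\Delta)$ by \eqref{eq:cocycle}. Thus, for an absolute constant $C_1$,
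\[
\Delta'\le C_1r\Delta,\qquad\max_g\|f'(g)-f(g)\|\le C_1\Delta .
\]
Also $f'(g)$ is a product of at most $C_1$ values of $f$, matrices $\hat h$, and their inverses.

\paragraph{Step 4: Iteration.}
Start from $f_0(g)=\hat g$, for which $\Delta_0\le3\rho$, and set $f_{j+1}=f_j'$. Put $C_2=C_1(1+6C_1)$ and suppose $C_2\rho\le1/2$. By induction, $r_j\le(1+6C_1)\rho$ and $\Delta_j\le3\rho(C_2\rho)^j$. So $f_j$ converges to a homomorphism $f_\infty:G\to\mathrm O(d)$, with $\|f_j(g)-f_\infty(g)\|\le6C_1\rho(C_2\rho)^j$. Take $W_j=f_j(-1)$, $R=f_\infty(-1)$ and $C_0$ large enough. Then $R^2=f_\infty(1)=I$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: Two exact reflections.}
Fix $\rho\le1/(2C_0)$ so small that $\log C_0\le\varepsilon\log(1/(C_0\rho))$. Apply Propositions~\ref{prop:control} and~\ref{prop:correct} to each half $A^{(i)}$, with its set $S^{(i)}$, for $i=1,2$. We work on the event where their conclusions, the bound $\|H\|\le\Lambda$ and Lemma~\ref{lem:rmt}(b,c) hold. This event does not depend on $\lambda$ or $n$.

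We obtain reflections $R_i=I-2P_i$, where $P_i$ is an orthogonal projector. For every $\zeta\in(0,1)$ there are even words $W^{(i)}$ of at most $C_\varepsilon\zeta^{-\varepsilon}$ sweeps with $\|W^{(i)}-R_i\|\le\zeta$.

These words fix the orthogonal complement of the rows in $S^{(i)}$. So does their limit $R_i$, and hence $P_i\preceq P_{S^{(i)}}\preceq CH$ by Lemma~\ref{lem:rmt}(c). The propositions also give $\|P_{A^{(i)}}(I-P_i)\|\le C\rho$. Therefore
\[
\|X_{A^{(i)}}w\|\le C\|P_{A^{(i)}}w\|\le C\|P_iw\|+C\rho\|P_{S^{(i)}}w\|\le C\|P_iw\|+C\rho\|Xw\|,
\]
with constants independent of $\rho$. Sum over $i$. If $\rho$ was chosen small enough, the last term can be absorbed, and
\begin{equation}\label{eq:frame}
C_3^{-1}H\preceq P_1+P_2\preceq C_3H .
\end{equation}
From now on, constants may depend on $\varepsilon$.

\paragraph{Step 2: From words to permutations.}
The words above use a bounded collection of intervals that does not depend on $\zeta$. Partition the indices into a bounded number $J$ of chunks, each of length at most $\delta_0m$, so that each of those intervals is a union of chunks. Consider the following even word: sweep each chunk forward and immediately backward, then apply $W^{(1)}$, then apply $W^{(2)}$. Its matrix is $W^{(2)}W^{(1)}$.

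Write this word as chunk sweeps $U_1,\dots,U_p$, in order of application. Let $\mathcal O_k$ be the set of chunks used an odd number of times among the first $k$ sweeps. Let $T_k$ be the forward pass through $\mathcal O_k$, so that $T_0=T_p=I$. Replace $U_k$ by $T_k^{-1}U_kT_{k-1}$. The product is unchanged.

The sets $\mathcal O_{k-1}$ and $\mathcal O_k$ differ exactly by the chunk of $U_k$. So the replacement consists of two consecutive passes, each visiting every chunk of $\mathcal O_{k-1}\cup\mathcal O_k$ once. Between them, insert a pass through all remaining chunks, followed by its reverse. The matrix is again unchanged, and each replacement now consists of two full epochs.

This defines one period of a chunked shuffle, with $\ell=2p\le C\zeta^{-\varepsilon}$ epochs. At $\eta=2$ it has two properties. Its matrix is within $2\zeta$ of $R:=R_2R_1$. For each chunk, it contains a forward sweep of that chunk which begins at the same vector as the period itself. These are the initial forward sweeps, before each of which $\mathcal O_{k-1}$ is empty.

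\paragraph{Step 3: Rotation exposes the slow directions.}
Let $N=\lceil\sqrt{C_3/\lambda}\,\rceil$ and
\[
\bar P=\frac1N\sum_{k=0}^{N-1}R^{-k}(P_1+P_2)R^k .
\]
Decompose $\R^d$ into orthogonal lines and planes invariant under both $P_1$ and $P_2$ \citep{halmos}. On a line, $\bar P=P_1+P_2\in\{0,1,2\}$. On a plane, $P_1$ and $P_2$ project onto lines at an angle $\theta\in(0,\pi/2)$. There $R$ rotates by $2\theta$, and $P_1+P_2-I$ is $\cos\theta$ times a reflection. Summing a geometric series, the eigenvalues of $\bar P$ on the plane are
\[
1\pm\cos\theta\,\frac{|\sin2N\theta|}{N\sin2\theta}=1\pm\frac{|\sin2N\theta|}{2N\sin\theta}.
\]
At most one is below $1/2$, and only if $\sin\theta<1/N$. In that case $P_1+P_2$ has the eigenvalue $1-\cos\theta<N^{-2}$. By \eqref{eq:frame} and the min--max principle, $P_1+P_2$ has at most $dF_d(\lambda)$ eigenvalues below $N^{-2}$. So there is a subspace $\mathcal G$, of codimension at most $dF_d(\lambda)$, on which $\bar P\succeq I/2$. Using \eqref{eq:frame} again,
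\begin{equation}\label{eq:observe}
\sum_{k=0}^{N-1}\|XR^kw\|^2\ge\frac{N}{2C_3}\|w\|^2\qquad(w\in\mathcal G).
\end{equation}

\paragraph{Step 4: Damping.}
For a small constant $s\in(0,1)$, take $\zeta=s/N$ and $\eta=2-s/(N\ell)$. Let $\Psi$ be the matrix of $N$ periods at this step size. Start from a unit vector $w\in\mathcal G$. Let $w_{k,a}$ be the iterate at the start of the distinguished forward sweep of chunk $a$ in period $k=0,\dots,N-1$.

The $N$ periods contain $N\ell J$ chunk sweeps, all contractions. By Step~2 and the first bound in \eqref{eq:damp},
\[
\|w_{k,a}-R^kw\|\le2N\zeta+CN\ell J(2-\eta)\le Cs .
\]
No step increases the norm. The second bound in \eqref{eq:damp} and \eqref{eq:observe} therefore give
\[
1-\|\Psi w\|^2\ge c(2-\eta)\sum_{k,a}\|X_aw_{k,a}\|^2
\ge c(2-\eta)N\Bigl(\frac1{4C_3}-Cs^2\Bigr).
\]
The constants here do not depend on $s$. Fixing $s$ small makes the right side at least $c'/\ell$, where we may take $c'\le1/2$.

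\paragraph{Step 5: Conclusion.}
The matrix $\Psi$ is a contraction, and all but at most $dF_d(\lambda)$ of its squared singular values are at most $1-c'/\ell$. The singular values of $\Psi^j$ are log-majorized by the $j$th powers of those of $\Psi$ \citep[Section 3.3]{hj}. Hence
\[
\frac1d\|\Psi^j\|_F^2\le\frac1d\sum_i\sigma_i(\Psi)^{2j}\le F_d(\lambda)+e^{-c'j/\ell}.
\]
Take $j=\lfloor n/(N\ell)\rfloor$. The remaining steps cannot increase the loss. Since $\ell\le CN^\varepsilon$, we have $N\ell^2\le C\lambda^{-1/2-\varepsilon}$, and \eqref{eq:main} follows. If $\lambda<\lambda_{\min}(H)$, then $\mathcal G=\R^d$, which gives the operator norm bound. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use a hybrid argument, as in the lower bound for quantum search \citep{bbbv}. Cut the $nm$ steps into at most $Cn$ windows of at most $\delta_0m$ steps. The matrix $T$ of a window is a contraction. It fixes the orthogonal complement of the set $a$ of rows that it uses. By Lemma~\ref{lem:rmt}(a),
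\[
\|Tv-v\|\le2\|P_av\|\le2\sqrt2\,\|Xv\|\qquad\text{for every }v .
\]
Telescoping over the windows gives $\|\Phi_nv-v\|\le Cn\|Xv\|$. So $\|\Phi_nv\|\ge1/2$ for every unit eigenvector $v$ of $H$ with eigenvalue at most $c/n^2$. Summing over an eigenbasis proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:standard}}

\paragraph{(a)}
Start from a unit eigenvector $v$ of $H$ with eigenvalue $\lambda$. Epoch $k$ subtracts a vector $X^\top\alpha_k$. By \eqref{eq:sweep}, whp $\sum_k\|\alpha_k\|^2\le4/(2-\eta)$. So
\[
|v^\top(\Phi_nv-v)|\le\sqrt\lambda\sum_{k\le n}\|\alpha_k\|\le2\sqrt{\lambda n/(2-\eta)} .
\]
Hence $\Loss_n\ge\frac14F_d((2-\eta)/(16n))$.

\paragraph{(b)}
Given $X$, we have $\E\Phi_n=(I-\eta\tilde H/m)^{nm}$, where $\tilde H=\sum_ix_ix_i^\top/\|x_i\|^2\preceq2H$ whp. By Jensen's inequality, the expected loss is at least $\|\E\Phi_n\|_F^2/d\ge cF_d(1/n)$.

\paragraph{(c)}
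The epoch matrix is $T=I-X^\top M^{-1}X$, with $M$ as in \eqref{eq:sweep}. Fix a small $\delta>0$ and put $k=\lfloor\delta m\rfloor$. Let $W$ hold the eigenvectors of $K$ for its $k$ smallest eigenvalues. Whp these eigenvalues are at most $\lambda_\delta=C\delta^{1/\beta}$. Compressing $(I-T)^{-1}=X^{-1}MX^{-\top}$ to the corresponding right singular vectors of $X$ gives
\begin{equation}\label{eq:ss}
\sigma_j\bigl((I-T)^{-1}\bigr)\ge\sigma_j(W^\top MW)/\lambda_\delta .
\end{equation}

Let $\Pi_1,\Pi_2$ be the coordinate projectors onto the first two groups of $\lfloor m/3\rfloor$ indices. Let $M'$ correspond to the order in which these groups are exchanged. Then $W^\top MW$ and $W^\top M'W$ have the same law, and their difference is
\[
Z=W^\top(\Pi_2K\Pi_1-\Pi_1K\Pi_2)W .
\]
We estimate $Z$, with all bounds holding whp. Work in the eigenbasis of $K$, where $W$ is fixed and the pair $(\Pi_1,\Pi_2)$ is Haar rotated. By \eqref{eq:compress}, $W^\top\Pi_iW=I/3+O(\sqrt\delta)$. The matrices $Y_i=(I-WW^\top)\Pi_iW$ satisfy
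\[
Y_i^\top Y_j=\mathbf 1_{i=j}W^\top\Pi_iW-(W^\top\Pi_iW)(W^\top\Pi_jW)=\bigl(\tfrac13\mathbf 1_{i=j}-\tfrac19\bigr)I+O(\sqrt\delta).
\]
In particular $Y_2^\top Y_1-Y_1^\top Y_2=O(\delta)$. Since also $\lambda_\delta=O(\delta)$,
\[
Z=Y_2^\top(K-I)Y_1-Y_1^\top(K-I)Y_2+O(\delta).
\]
The law of $(Y_1,Y_2)$ is invariant under rotations of the complement of $W$. So $(Y_1,Y_2)=(Q_1,Q_2)(\gamma\otimes I+O(\sqrt\delta))$, where $(Q_1,Q_2)$ is a Haar frame in that complement and $\gamma$ is a fixed invertible $2\times2$ matrix. Each block $Q_i^\top(K-I)Q_j$ is $O(\sqrt\delta)$ by \eqref{eq:compress}. Hence
\[
Z=\det(\gamma)\,(Q_2^\top KQ_1-Q_1^\top KQ_2)+O(\delta).
\]
The computation \eqref{eq:offdiag}, applied in the complement of $W$, gives $Q_2^\top KQ_1=\sigma\Gamma'/\sqrt m+O(\delta)$ with $\Gamma'$ a standard Gaussian $k\times k$ matrix. By the semicircle law for $\Gamma'-\Gamma'^\top$, at least $k/2$ singular values of $Z$ exceed $c\sqrt\delta$ when $\delta$ is small.

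By Weyl's inequality, one of $W^\top MW$ and $W^\top M'W$ has at least $k/4$ singular values above $c\sqrt\delta/2$. By symmetry, the first does with probability at least $1/2-o(1)$. On that event \eqref{eq:ss} gives a subspace of dimension at least $k/4$ on which $\|(I-T)w\|\le C\delta^{1/\beta-1/2}\|w\|$. Choose $\delta=c'n^{-2\beta/(2-\beta)}$, with $c'$ so small that this bound is at most $\|w\|/(2n)$. Since $T$ is a contraction, $\|T^nw\|\ge\|w\|/2$ on the subspace. Therefore $\liminf_d\E\Loss_n\ge\delta/32$. \qed

\end{document}
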